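# Well–posedness in vector optimization: exact descriptive complexity and consequences to criteria

Claude

*Autonomous unpublished manuscript*

We determine how complicated the three notions of well–posedness of Bednarczuk 1994 can be. The objectives are linear with values in $R^m$, $m\ge3$, and the ordering cone is any closed convex pointed cone with nonempty interior. The feasible sets are bounded closed convex subsets of a separable Hilbert space, and the data depend continuously on a parameter from the Cantor set. The parameters of $\eta$–well–posed, well–posed and weakly well–posed problems can then form, respectively, any coanalytic set, any $F_{\sigma\delta}$ set and any $G_{\delta\sigma\delta}$ set, and no other sets. In particular, $\eta$–well–posedness admits no Borel criterion, although it admits one for $m\le2$. For $m\ge3$ and unbounded closed convex subsets of $R^4$, weak well–posedness is not Borel either.

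## 1. Introduction

In scalar optimization well–posedness is recognized by a single limit: the measure of noncompactness of the set of $\varepsilon$–solutions must tend to zero (Furi, Vignoli 1970, see also Dontchev, Zolezzi 1993).

Bednarczuk 1994 extended well–posedness to vector problems in three ways and gave sufficient conditions, several of which require a compact minimal set. Later Miglierina, Molho 2003 obtained well–posedness of convex problems with compact efficient frontier. Deng 2003 and Miglierina, Molho, Rocca 2005 related well–posedness of vector problems to that of scalar ones, and Rocca 2021 studied density of pointwise well–posed problems. The minimal set, however, need not be closed, even for a compact convex subset of $R^3$ (Arrow, Barankin, Blackwell 1953).

In this paper we ask how simple a necessary and sufficient condition can be when nothing is assumed about the minimal set. We give such conditions for linear objectives on bounded closed convex sets, and we construct examples showing that their complexity cannot be lowered for $m\ge3$. Starting from continuous functions of the data, well–posedness needs exactly two successive limits and weak well–posedness needs exactly three. For $\eta$–well–posedness no countable number of limits suffices. To our knowledge, the descriptive class of none of these notions has been determined before.

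Let $Y=R^m$ be ordered by a closed convex pointed cone $\mathcal K$, so that $y\preceq z$ means $z-y\in\mathcal K$, and fix $e\in int\,\mathcal K$. Let $X$ be a separable Hilbert space, possibly of finite dimension. We consider the problem

$$(P)\qquad \mathcal K-\text{minimize } f \text{ on } A_0,$$

where $f:X\to Y$ is linear and continuous and $A_0\subset X$ is nonempty and closed. Except in Theorem 6.1(ii), $A_0$ is also convex.

We put $A=f(A_0)$. By $Min$ we denote the set of **minimal points** of $A$, and by $S=A_0\cap f^{-1}(Min)$ the set of **minimal solutions**. A point of $A$ is **weakly minimal** if it does not belong to $A+int\,\mathcal K$.

## 2. Definitions and preliminary results

For $\eta\in Min$ and $\varepsilon\in\mathcal K$ let

$$\Pi^\eta(\varepsilon)=\{x\in A_0\mid f(x)\preceq\eta+\varepsilon\},\qquad \Pi(\varepsilon)=\bigcup_{\eta\in Min}\Pi^\eta(\varepsilon).$$

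A multifunction is upper continuous at $0$ if each open set containing its value at $0$ contains its values near $0$. It is upper Hausdorff continuous at $0$ if this holds for the $r$–neighbourhoods of that value, $r>0$.

DEFINITION 2.1 (Bednarczuk 1994) *A problem $(P)$ with $Min\neq\emptyset$ is*

*(i)* **$\eta$–well–posed** *if every $\Pi^\eta$, $\eta\in Min$, is upper continuous at $0$,*

*(ii)* **well–posed** *if $\Pi$ is upper continuous at $0$,*

*(iii)* **weakly well–posed** *if $\Pi$ is upper Hausdorff continuous at $0$.*

For $t>0$ and $\eta\in Y$ we put

$$L^\eta(t)=\{x\in A_0\mid f(x)\in\eta+te-int\,\mathcal K\},\qquad L(t)=\bigcup_{\eta\in Min}L^\eta(t).$$

We have $\Pi(\varepsilon)\subset L(t)\subset\Pi(te)$ for all $\varepsilon$ near $0$, and similarly for $\Pi^\eta$. Hence the three properties can be tested on these sets as $t\downarrow0$.

DEFINITION 2.2 *A* **family** *over a Polish space $U$ consists of problems*

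$$P(u)\qquad \mathcal K-\text{minimize } f_u \text{ on } \mathcal R(u),\qquad u\in U,$$

*where the linear maps $f_u$ depend continuously on $u$ in norm, and the nonempty closed convex sets $\mathcal R(u)$ depend continuously on $u$ in the Hausdorff distance $d_H$. The family is* **bounded** *if every $\mathcal R(u)$ is bounded. By $W_\eta$, $W$ and $W_w$ we denote the sets of $u$ for which $P(u)$ is $\eta$–well–posed, well–posed and weakly well–posed, respectively.*

For descriptive set theory we refer to Kechris 1995. The subscripts $\sigma$ and $\delta$ denote countable unions and intersections. **Analytic** sets are projections of Borel sets in products of Polish spaces, and **coanalytic** sets are their complements.

Let $\Delta=\{0,1\}^{N}$ be the Cantor set and let $Q\subset\Delta$ consist of the sequences with finitely many ones. The following facts are standard, and the last goes back to Hurewicz 1930.

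LEMMA 2.3 *Let $E\subset\Delta$.*

*(i) If $E$ is $G_\delta$, there is a continuous $\xi:\Delta\to\Delta$ with $E=\{u\mid\xi(u)\notin Q\}$. We call $\xi$ a* **code** *of $E$.*

*(ii) If $E$ is $G_{\delta\sigma\delta}$, there are $G_\delta$ sets $H_n$ such that $E=\{u\mid u\in H_n\text{ for infinitely many }n\}$.*

*(iii) If $E$ is coanalytic, there are nonempty compact sets $Z_u\subset\Delta$, continuous in $u$, such that $Z_u\subset Q$ for $u\in E$, and the zero sequence belongs to $cl(Z_u\setminus Q)$ for $u\notin E$.*

PROOF. (i) Write $E$ as a decreasing intersection of open sets and split each of them into countably many disjoint clopen sets. The indicators of all these pieces are the coordinates of $\xi$.

(ii) An $F_\sigma$ set is a countable disjoint union of differences of closed sets, and these differences are $G_\delta$. Hence a difference of $G_\delta$ sets, and then every $G_{\delta\sigma}$ set, is a countable disjoint union of $G_\delta$ sets. Write $E$ as a decreasing intersection of $G_{\delta\sigma}$ sets, split each of them in this way, and enumerate all the pieces.

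(iii) The set $\Delta\setminus E$ is the projection of a $G_\delta$ subset of $\Delta\times\Delta\cong\Delta$. Let $\xi$ be a code of this subset and put $Z_u=\{\xi(u,v)\cdot\zeta\mid v,\zeta\in\Delta\}$, with the coordinatewise product. Continuity follows from the uniform continuity of $\xi$. If $u\in E$, then $Z_u\subset Q$. Otherwise some $\xi(u,v)$ has infinitely many ones. Replacing its initial segments by zeros gives points of $Z_u\setminus Q$ tending to the zero sequence. ■

## 3. Conditions for well–posedness on bounded sets

In this section $A_0$ is bounded, hence weakly compact. Then $A$ is compact and has the domination property $A\subset Min+\mathcal K$. The sets

$$D_n=\{y\in A\mid z\preceq y\text{ and }|y-z|\ge1/n\text{ for some }z\in A\}$$

are compact, and their union is $A\setminus Min$. We also have

$$L_*:=\bigcap_{t>0}L(t)=\bigcap_{t>0}cl\,L(t)=A_0\cap f^{-1}(cl\,Min-\mathcal K).$$

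Let $\chi(M)$ be the infimum of those $r$ for which $M$ is covered by finitely many balls of radius $r$.

PROPOSITION 3.1 *Let $A_0$ be bounded. The problem $(P)$ is*

*(a) $\eta$–well–posed if and only if $A$ is a singleton or $\chi(L^\eta(t))\to0$ for every $\eta\in Min$,*

*(b) well–posed if and only if either $A=Min$, or $Min$ is closed and $\chi(L(t))\to0$,*

*(c) weakly well–posed if and only if*

$$d_H(L(t),L(s))\to0\quad\text{as }t,s\downarrow0,\tag{c1}$$

$$L_*\setminus f^{-1}(D_n)\text{ is dense in }L_*\text{ for every }n.\tag{c2}$$

PROOF. (b) If $A=Min$, then $\Pi$ is constant. Under the second alternative, every sequence $x_n\in L(1/n)$ has a cluster point, which lies in $L_*=S$. This gives upper continuity.

Conversely, let $\Pi$ be upper continuous and let $\bar x\in A_0\setminus S$. For $x_n\in S$ put $x_n'=(1-1/n)x_n+\bar x/n$. Since $f(\bar x)$ is not minimal, $x'_n\notin S$. Moreover, $x'_n\in L(t_n)$ with $t_n\to0$. Hence the open set $X\setminus cl\{x'_n\mid n\ge1\}$ cannot contain $S$, and $(x_n)$ has a cluster point in $S$. Thus $S$ is compact. It follows that $Min$ is closed and $\chi(L(t))\to0$.

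(a) The same proof applies with $\Pi^\eta(0)$ in place of $S$ and with any $\bar x\in A_0$ such that $f(\bar x)\ne\eta$.

(c) Since $S\subset L_*\subset L(t)$, weak well–posedness means that $d_H(L(t),L_*)\to0$ and $S$ is dense in $L_*$. By completeness of the Hausdorff distance, the first condition is equivalent to (c1). The set $S$ is the intersection of the relatively open sets $L_*\setminus f^{-1}(D_n)$. By the Baire theorem, the second condition is equivalent to (c2). ■

For a family we write $A(u)$, $Min(u)$, $D_n(u)$, $L_u(t)$ and $L^\eta_u(t)$.

LEMMA 3.2 *For a bounded family the multifunctions $D_n$ have closed graphs, and the following sets are open:*

*(i) $\{u\mid Min(u)\cap V\ne\emptyset\}$ and $\{u\mid D_n(u)\subset V\}$, for open $V\subset Y$,*

*(ii) $\{u\mid L_u(t)\cap V\neq\emptyset\}$ and $\{(u,\eta)\mid L^\eta_u(t)\cap V\ne\emptyset\}$, for open $V\subset X$,*

*(iii) $\{u\mid \mathcal R(u)\cap B\cap f_u^{-1}(D_n(u))=\emptyset\}$, for closed balls $B\subset X$.*

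PROOF. The compact sets $A(u)$ depend continuously on $u$. This gives closedness of the graph of $D_n$ and the second part of (i).

Let $u_j\to u$ and $\eta\in Min(u)$. Choose $y_j\in A(u_j)$ tending to $\eta$, and $\eta_j\in Min(u_j)$ with $\eta_j\preceq y_j$. Every cluster point of $(\eta_j)$ lies in $A(u)$ below $\eta$, so $\eta_j\to\eta$. This proves (i). Statement (ii) follows because $int\,\mathcal K$ is open.

For (iii), a weak cluster point of points $x_j\in\mathcal R(u_j)\cap B\cap f_{u_j}^{-1}(D_n(u_j))$ belongs to the corresponding set at $u$. ■

THEOREM 3.3 *For every bounded family, $W_\eta$ is coanalytic, $W$ is $F_{\sigma\delta}$, and $W_w$ is $G_{\delta\sigma\delta}$. If all the sets $Min(u)$ are closed, in particular if $m\le2$, then $W_\eta$ is $F_{\sigma\delta}$.*

PROOF. Below, $r,s,t$ are positive rationals. A basic ball is an open ball with rational radius and with centre in a fixed countable dense subset of $X$. By $2B$ we denote the concentric ball of double radius.

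The condition $\chi(L_u(t))\to0$ says that for every $r$ there are $t$ and finitely many basic balls of radius $r$ whose closures cover $L_u(t)$. By Lemma 3.2(ii), it defines an $F_{\sigma\delta}$ set. In the same way, $\chi(L^\eta_u(t))\to0$ defines an $F_{\sigma\delta}$ set of pairs $(u,\eta)$. The relation $\eta\in Min(u)$ is Borel, and $A(u)$ is a singleton on a closed set of parameters. By Proposition 3.1(a), $U\setminus W_\eta$ is analytic.

Suppose that $Min$ is closed, as it always is for compact convex sets when $m\le2$. We use the covering argument of Proposition 4.7 of Bednarczuk 1994. Any numbers $t_\eta>0$ give an open cover of $Min$ by the sets $\eta+t_\eta e-int\,\mathcal K$. Finitely many of them cover $Min+te$ for small $t$, so $L(t)$ is contained in finitely many of the sets $L^\eta(t_\eta)$. Hence the second alternative in Proposition 3.1(a) is equivalent to $\chi(L(t))\to0$. This proves the last assertion.

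Next, $Min(u)$ is closed if and only if for every $n$ some finite union $V$ of rational open balls satisfies $D_n(u)\subset V$ and $Min(u)\cap V=\emptyset$. By Lemma 3.2(i), this is an $F_{\sigma\delta}$ condition. The equality $A(u)=Min(u)$ means that all $D_n(u)$ are empty, which is a $G_\delta$ condition. Hence $W$ is $F_{\sigma\delta}$.

Condition (c1) says that for every $r$ there is $t$ such that, for all $s<t$ and all basic balls $B$ of radius $r$,

$$L_u(t)\cap B=\emptyset\quad\text{or}\quad L_u(s)\cap2B\ne\emptyset.$$

This is a $G_{\delta\sigma\delta}$ condition.

Let $U_B$ be the $G_\delta$ set of those $u$ for which every $L_u(s)$ meets $B$. If $L_*$ meets $B$, then $u\in U_B$. Conversely, under (c1), $u\in U_B$ implies that $L_*$ meets $2B$. Therefore, under (c1), condition (c2) is equivalent to the following one. For all $n$ and all basic $B$, either $u\notin U_B$, or there is a basic $B'$ with

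$$2B'\subset2B,\qquad u\in U_{B'},\qquad \mathcal R(u)\cap cl(2B')\cap f_u^{-1}(D_n(u))=\emptyset .$$

By Lemma 3.2(iii), this is again a $G_{\delta\sigma\delta}$ condition. ■

## 4. A construction in the objective space

From now on $m\ge3$. All our objectives take values in a three–dimensional subspace containing $e$. Intersecting $\mathcal K$ with this subspace changes neither $Min$ nor the sets $\Pi^\eta(te)$. We may therefore assume that $m=3$.

Let $\mathcal K^*$ be the dual cone and fix $\ell\in int\,\mathcal K^*$. Let $\Sigma$ be the set of unit vectors of $\mathcal K^*$. The set $\Lambda=\Sigma\cap\partial\mathcal K^*$ is homeomorphic to a circle. For $\lambda\in\Lambda$ put

$$C(\lambda)=\{k\in\mathcal K\mid\langle\ell,k\rangle=1,\ \langle\lambda,k\rangle=0\}.$$

These sets are nonempty and convex, and $C$ has compact graph. A planar convex body has at most countably many edges. Hence $C(\lambda)$ is a single point $k(\lambda)$ for all $\lambda$ in a set $\Lambda_0$ with countable complement. For $\lambda\in\Lambda_0$ we have $C(\lambda')\to\{k(\lambda)\}$ as $\lambda'\to\lambda$, and we write

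$$p(\lambda,s)=-\lambda+s\,k(\lambda).$$

Let $\beta:\Lambda\to[0,1]$ be lower semicontinuous, with upper semicontinuous envelope $\beta^*$. With $\theta(\mu)=\frac12 dist(\mu,\Lambda)$ we define

$$I_\lambda=-\lambda+[\beta(\lambda),1]\,C(\lambda),\qquad\Gamma_\beta=\bigcup_{\lambda\in\Lambda}I_\lambda,$$

$$A_\beta=conv\{(1-\theta(\mu))y-\theta(\mu)\mu\mid y\in\Gamma_\beta,\ \mu\in\Sigma\}.$$

Each $I_\lambda$ is convex, the sets $\Gamma_\beta\subset A_\beta$ are compact, and $d_H(A_\beta,A_{\beta'})\le d_H(\Gamma_\beta,\Gamma_{\beta'})$. We say that $-\lambda+sk$, $k\in C(\lambda)$, lies **over** $\lambda$ at **height** $s$.

PROPOSITION 4.1 *The set $A_\beta$ has the following properties.*

*(i) The sets $I_\lambda$ are pairwise disjoint, and $I_\lambda$ is the set of minimizers of $\langle\lambda,\cdot\rangle$ on $A_\beta$. For $\mu\in\Sigma\setminus\Lambda$ no minimizer of $\langle\mu,\cdot\rangle$ on $A_\beta$ lies in $\Gamma_\beta$.*

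*(ii) A point of $A_\beta$ below a point of $I_\lambda$ belongs to $I_\lambda$. A point of $I_\lambda$ is minimal if and only if its height is $\beta(\lambda)$. Every weakly minimal point outside $\Gamma_\beta$ is minimal.*

*(iii) Let $\eta\in Min$ be a convex combination, with positive weights, of points of $A_\beta$. If one of them, $z$, lies in $I_\lambda$ with $\lambda\in\Lambda_0$, then $z=\eta$.*

*(iv) The largest height of a point of $I_\lambda\cap cl\,Min$ is $\beta^*(\lambda)$. In particular, $Min$ is closed if and only if $\beta$ is continuous.*

PROOF. (i) For $\mu\in\Sigma$ and $y\in I_\lambda$ we have $\langle\mu,y\rangle\ge-\langle\mu,\lambda\rangle\ge-1$, and $\langle\mu,y\rangle=-1$ exactly when $\mu=\lambda$. Also $\langle\lambda,-\mu\rangle>-1$ whenever $\theta(\mu)>0$. Thus, among the generators of $A_\beta$, the functional $\langle\lambda,\cdot\rangle$ takes its least value $-1$ exactly on $I_\lambda$.

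If $\mu\notin\Lambda$, the minimum $c$ of $\langle\mu,\cdot\rangle$ on $\Gamma_\beta$ exceeds $-1$. Some generator then has the value $(1-\theta(\mu))c-\theta(\mu)<c$.

(ii) The first statement follows from (i), since $\lambda\in\mathcal K^*$. Points of $I_\lambda$ at height $\beta(\lambda)$ minimize the strictly positive functional $\ell$ on $I_\lambda$, and the other points of $I_\lambda$ are dominated. A weakly minimal point minimizes some $\mu\in\Sigma$. If it lies outside $\Gamma_\beta$, then $\mu\in int\,\mathcal K^*$, so the point is minimal.

(iii) The point $\eta$ minimizes some $\mu\in\Sigma$, and so do all the points of the combination. By (i), $\mu=\lambda$. Hence all of them lie in the segment $I_\lambda$, of which $\eta$ is an endpoint.

(iv) Let $A'$ be constructed like $A_\beta$, but from the points with heights in $[\beta(\lambda),\beta^*(\lambda)]$. Then $A'$ is compact and $A'\subset A_\beta\subset A'+\mathcal K$, so $cl\,Min\subset A'$. By the computation in (i), the points of $A'\cap I_\lambda$ have heights at most $\beta^*(\lambda)$.

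Now take $\lambda_j\to\lambda$ with $\beta(\lambda_j)\to\beta^*(\lambda)$. Minimal points over $\lambda_j$ cluster at a point over $\lambda$ at height $\beta^*(\lambda)$. The last assertion follows from (ii), because the points of $cl\,Min$ are weakly minimal. ■

## 5. Sharpness of the upper bounds

In this section and the next, $U=\Delta$, $m\ge3$ and $\mathcal K$ is arbitrary. The objective $f$ does not depend on $u$. It is the projection onto the factor $R^3$ of $X$.

THEOREM 5.1 *For every $F_{\sigma\delta}$ set $E\subset\Delta$ there is a bounded family in $X=R^3$ with $W=E$.*

PROOF. Write $\Delta\setminus E=\bigcup_nH_n$ with $G_\delta$ sets $H_n$, and let $\xi^n$ be a code of $H_n$. Choose disjoint closed arcs $J_n\subset\Lambda$ and points $\lambda_n\in J_n$. In $J_n\setminus\{\lambda_n\}$ choose disjoint closed arcs $J_{n,i}$ converging to $\lambda_n$ as $i\to\infty$. Let $\varphi_{n,i}:\Lambda\to[0,1]$ be continuous, vanish outside $J_{n,i}$ and attain the value $1$. Put

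$$\beta_u=\sum_{n\ge1}2^{-n}\sum_{i\ge1}\xi^n_i(u)\varphi_{n,i},\qquad\mathcal R(u)=A_{\beta_u}.$$

Each $\beta_u$ is lower semicontinuous.

To see that $\mathcal R$ is continuous, let $\beta^N_u\le\beta_u$ be the sum over $n,i\le N$. It is locally constant in $u$. A point of $\Gamma_{\beta_u^N}\setminus\Gamma_{\beta_u}$ lies over some $J_{n,i}$ with $\max(n,i)>N$. If $n$ is large, raising its height by at most $2^{-n}$ brings it into $\Gamma_{\beta_u}$. For the finitely many remaining $n$ and large $i$, it is close to $-\lambda_n+[0,1]C(\lambda_n)\subset\Gamma_{\beta_u}$. Thus $\Gamma_{\beta^N_u}\to\Gamma_{\beta_u}$ uniformly in $u$, and continuity follows.

If $u\in E$, all the inner sums are finite and $\beta_u$ is continuous. If $u\in H_n$, then $\beta_u(\lambda_n)=0$ and $\beta_u^*(\lambda_n)\ge2^{-n}$. Propositions 4.1(iv) and 3.1(b) give $W=E$. ■

THEOREM 5.2 *For every $G_{\delta\sigma\delta}$ set $E\subset\Delta$ there is a bounded family in $X=R^4$ with $W_w=E$.*

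PROOF. Take the sets of Lemma 2.3(ii). Repeat the $n$–th of them $n$ times, and attach the numbers $1/n,2/n,\dots,1$ to its copies. We obtain $G_\delta$ sets $H_j$ and numbers $s_j\in(0,1]$ with the following properties:

- if $u\in E$, every point of $[0,1]$ is a cluster point of the numbers $s_j$ with $u\in H_j$,
- if $u\notin E$, then $u\in H_j$ for only finitely many $j$.

Let $\xi^j$ be a code of $H_j$ whose first coordinate is always $1$.

For $\zeta\in\Delta$ let $\psi_\zeta$ be the even continuous function on $[-1,1]$ which is affine on each $[\frac1{i+1},\frac1i]$ and satisfies

$$\psi_\zeta(1/i)=1-2^{-(\zeta_1+\dots+\zeta_{i-1})},\qquad i\ge1 .$$

It is nonincreasing on $[0,1]$ and vanishes at $1$. Moreover, $\psi_\zeta(0)=1$ if and only if $\zeta\notin Q$.

Fix $\lambda_\infty\in\Lambda_0$ and disjoint closed arcs $J_j\not\ni\lambda_\infty$ converging to $\lambda_\infty$. Choose homeomorphisms $\gamma_j:[-1,1]\to J_j$ with $\lambda_j:=\gamma_j(0)\in\Lambda_0$. Put

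$$\beta_u(\gamma_j(\tau))=s_j\,\psi_{\xi^j(u)}(\tau),$$

and $\beta_u=0$ outside the arcs. Then $\beta_u$ is continuous except at $\lambda_\infty$, where $\beta_u=0$ and $\beta^*_u\ge1/2$.

Let $I=p(\lambda_\infty,[0,1])$, $y_j=p(\lambda_j,s_j)$ and $T=I\cup\{y_j\mid j\ge1\}$. The set $T$ is compact and is contained in every $\Gamma_{\beta_u}$. We define

$$\mathcal R(u)=conv\big((A_{\beta_u}\times\{0\})\cup(T\times\{1\})\big).$$

To prove continuity, define $\beta_u^N\le\beta_u$ as follows. Put $\beta^N_u=0$ on $J_j$ for $j>N$, and replace $\tau$ by $\max(|\tau|,1/N)$ in the formula for $j\le N$. Again $\beta_u^N$ is locally constant in $u$. Points over $J_j$ with large $j$ are close to $I$. For each of the finitely many other $j$, a point of $\Gamma_{\beta^N_u}\setminus\Gamma_{\beta_u}$ over $J_j$ lies over $\gamma_j([-1/N,1/N])$. Since $\lambda_j\in\Lambda_0$, for large $N$ it is close to a point of the same height over $\gamma_j(1/N)$, and that point belongs to $\Gamma_{\beta_u}$. Hence $\Gamma_{\beta_u^N}\to\Gamma_{\beta_u}$ uniformly in $u$, and $\mathcal R$ is continuous.

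Since $\mathcal R(u)$ is compact, $P(u)$ is weakly well–posed if and only if $L_*\subset cl\,S$. By Proposition 4.1(ii) and (iv),

$$(p(\lambda_\infty,1/2),1)\in L_*\subset S\cup(I\times[0,1]),$$

and $y_j$ is minimal if and only if $u\in H_j$.

Let $u\in E$. The segments $\{y_j\}\times[0,1]$ with $u\in H_j$ lie in $S$ and accumulate at every point of $I\times[0,1]$. Hence $L_*\subset cl\,S$.

Let $u\notin E$. Then $T$ contains only finitely many minimal points, and $p(\lambda_\infty,1/2)$ is not among them. By Proposition 4.1(iii), if $(y,h)\in S$ and $h>0$, then $y$ is one of these points. Thus $(p(\lambda_\infty,1/2),1)\notin cl\,S$. ■

For the remaining examples we fix one set in the objective space. The uncountable $G_\delta$ set $\Lambda_0$ contains a copy of $\Delta$, which we identify with $\Delta$. Enumerate $Q=\{\lambda_1,\lambda_2,\dots\}$, with $\lambda_1$ the zero sequence. Let $\beta(\lambda_j)=1-2^{-j}$ and $\beta=1$ elsewhere. This function is lower semicontinuous. We write $\hat A=A_\beta$ and $a(\lambda)=p(\lambda,1)$. The map $a$ is continuous on $\Lambda_0$, and by Proposition 4.1(ii),

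$$a(\lambda)\text{ is minimal in }\hat A\iff\lambda\notin Q.\tag{$*$}$$

THEOREM 5.3 *For every coanalytic set $E\subset\Delta$ there is a bounded family in $X=R^3\times\ell_2$ with $W_\eta=E$. The image $f(\mathcal R(u))$ can be chosen independent of $u$.*

PROOF. Let $\mathbb B$ be the closed unit ball of $\ell_2$ and let $Z_u$ be given by Lemma 2.3(iii). Put

$$\mathcal R(u)=conv\big((\hat A\times\{0\})\cup(conv\,a(Z_u)\times\mathbb B)\big).$$

This is the convex hull of two weakly compact convex sets, so it is closed and bounded. It depends continuously on $u$, and its image is $\hat A$.

If $u\notin E$, take $\lambda\in Z_u\setminus Q$. Then $\eta=a(\lambda)$ is minimal and $\Pi^\eta(0)\supset\{\eta\}\times\mathbb B$. By Proposition 3.1(a), $P(u)$ is not $\eta$–well–posed.

Let $u\in E$, $\eta\in Min$ and $x_n\in L^\eta(1/n)$. By compactness of $\hat A$ and minimality of $\eta$, we have $f(x_n)\to\eta$. Write

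$$x_n=((1-\alpha_n)z_n+\alpha_nc_n,\ \alpha_nh_n),$$

where $\alpha_n\in[0,1]$, $z_n\in\hat A$, $c_n\in conv\,a(Z_u)$ and $h_n\in\mathbb B$.

Suppose that $\alpha_n\not\to0$. Passing to the limit along a subsequence, we represent $\eta$ as a convex combination in which some $a(\lambda)$, $\lambda\in Z_u\subset Q$, has positive weight. By Proposition 4.1(iii), $a(\lambda)=\eta$, which contradicts $(*)$. Hence $x_n\to(\eta,0)$, and $P(u)$ is $\eta$–well–posed. ■

REMARK 5.4 *Neither $m\ge3$ nor the infinite dimension of $X$ can be omitted in Theorem 5.3. For $m\le2$ the set $W_\eta$ is Borel by Theorem 3.3. For a bounded family in finite dimensions $W_\eta=U$ by Proposition 3.1(a).*

REMARK 5.5 *For $u\in E$ the proof gives $diam\,L^\eta(t)\to0$ for all $\eta\in Min$. Hence $E$ is also the set of parameters for which every minimal solution is well–posed in the sense of Dentcheva, Helbig 1996.*

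## 6. Problems without the domination property

The domination property entered Theorem 3.3 through Lemma 3.2(i). On unbounded sets it may fail, and then the other two notions also cease to be Borel. We use the known device of representing a $\sigma$–compact convex set as the projection of a closed convex set.

THEOREM 6.1 *Let $m\ge3$ and let $E\subset\Delta$ be coanalytic.*

*(i) There is a family of unbounded closed convex sets in $R^4$ with $W_w=E$.*

*(ii) If convexity is dropped from Definition 2.2, there is a family of closed sets in $R^4$ with $W=W_w=E$.*

PROOF. We keep $\hat A$, $a$ and $Z_u$ from Section 5. Fix $\lambda_0\in\Lambda_0\setminus\Delta$ and put $\eta_0=a(\lambda_0)$. Let $b_j$ be the minimal endpoint of the segment $I_{\lambda_j}$, and let

$$N_n=\{b_j+\tfrac1n(a(\lambda_j)-b_j)\mid 1\le j\le n\},\qquad N_0(u)=a(Z_u)\cup\{\eta_0\}.$$

(i) Let $\mathcal R(u)$ be the convex hull of the closed set

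$$\big(N_0(u)\times[0,\infty)\big)\cup\bigcup_{n\ge1}\big(N_n\cup(\hat A+e/n)\big)\times[n,\infty).$$

It depends continuously on $u$. To see that it is closed, write the terms of a convergent sequence as convex combinations of five generators and pass to a subsequence. Generators whose weights have positive limits are bounded, so we may assume that they converge. The others contribute in the limit a vector $(0,h)$ with $h\ge0$, because the first three coordinates are bounded. Adding such a vector preserves $\mathcal R(u)$.

We claim that

$$Min(u)=\{\eta_0\}\cup a(Z_u\setminus Q).\tag{$**$}$$

These points are minimal by $(*)$, since $f(\mathcal R(u))\subset\hat A+\mathcal K$.

Conversely, let $y\in Min(u)$. Then $y\notin\hat A+int\,\mathcal K$, for otherwise a point of some $\hat A+e/n$ would dominate it. By separation, there is $\mu\in\Sigma$ with $\langle\mu,y\rangle\le\min_{\hat A}\langle\mu,\cdot\rangle$. Hence $y$ is a convex combination of points of $N_0(u)\cup\bigcup_nN_n$ which minimize $\mu$ on $\hat A$. By Proposition 4.1(i), they lie in a single $I_\lambda$. If $\lambda=\lambda_j\in Q$, then $y\ne b_j$, and $y$ is dominated by a point of $N_n$ for large $n$. So $\lambda\in\{\lambda_0\}\cup(Z_u\setminus Q)$ and $y=a(\lambda)$. This proves $(**)$.

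If $u\in E$, then $S=\{\eta_0\}\times[0,\infty)$. The image $f(\mathcal R(u))$ lies in the compact set $\hat A+[0,1]e$, in which $\eta_0$ is minimal. Hence $f(\Pi(te))$ shrinks to $\eta_0$, and $P(u)$ is weakly well–posed.

If $u\notin E$, then $a(\lambda_1)\in cl\,Min(u)$ by Lemma 2.3(iii). The midpoint $y\in N_2$ of $I_{\lambda_1}$ satisfies $y\preceq a(\lambda_1)$, so $(y,2)\in\Pi(te)$ for all $t>0$. By $(**)$, $y\notin cl\,Min(u)$. Thus $P(u)$ is not weakly well–posed.

(ii) Take the closed sets $(N_0(u)\times\{0\})\cup\bigcup_{n\ge1}N_n\times\{n\}$. Formula $(**)$ still holds, since every image point over $\lambda_j$ is dominated by a point of some $N_n$. The argument for $u\notin E$ is unchanged. The point $\eta_0$ is isolated in the image, so for $u\in E$ and small $t$ we have $\Pi(te)=S=\{(\eta_0,0)\}$. Hence $P(u)$ is well–posed. ■

We do not determine the exact classes for unbounded families, nor for $m=2$.

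## 7. Consequences to criteria of well–posedness

The three bounds of Theorem 3.3 are attained simultaneously on one feasible set, with only the objective varying. Let $\mathcal L$ be the separable Banach space of continuous linear maps from $\ell_2$ to $R^m$.

THEOREM 7.1 *Let $m\ge3$. For every cone $\mathcal K$ as in Section 1 there is a bounded closed convex set $A_0\subset\ell_2$ such that, for the family of problems $(P)$ with parameter $f\in\mathcal L$,*

*$W_\eta$ is coanalytic but not analytic,*

*$W$ is $F_{\sigma\delta}$ but not $G_{\delta\sigma}$,*

*$W_w$ is $G_{\delta\sigma\delta}$ but not $F_{\sigma\delta\sigma}$.*

PROOF. The upper bounds follow from Theorem 3.3. The Cantor set has subsets of each of the three stated kinds (Kechris 1995, Sections 14 and 22). Apply Theorems 5.1–5.3 to them and place the three families on the pieces of a clopen partition of $\Delta$. We obtain one bounded family $\mathcal R$ in $X=R^3\times\ell_2$ with a fixed objective $f$. Each of its problems has nonminimal feasible points.

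Choose $\omega_n\downarrow0$, $n\ge0$, such that $d_H(\mathcal R(u),\mathcal R(v))\le\omega_n$ whenever $u$ and $v$ agree in the first $n$ coordinates. Let $(o_\tau)$ be an orthonormal system in $\ell_2$ indexed by finite binary words, and put

$$w(u)=\sum_{n\ge1}\sqrt{\omega_{n-1}-\omega_n}\;o_{u|n},\qquad A_0=cl\,conv\bigcup_{v\in\Delta}\mathcal R(v)\times\{w(v)\}.$$

We regard $A_0\subset X\times\ell_2$ as a subset of $\ell_2$. We have $\|w(u)\|^2=\omega_0$. If the longest common initial segment of $u$ and $v$ has length $n$, then $\langle w(u),w(v)\rangle=\omega_0-\omega_n$.

Fix $u$ and put $\sigma(h)=\omega_0-\langle w(u),h\rangle$. The convex inequalities

$$dist(x,\mathcal R(u))\le\sigma(h),\qquad\|h-w(u)\|^2\le2\sigma(h)$$

hold on the generators of $A_0$, hence for all $(x,h)\in A_0$.

Choose $c$ such that $(c-1)e+f(x)\in\mathcal K$ for $\|x\|\le1$, and let $g_u(x,h)=f(x)+c\,\sigma(h)e$. Up to the irrelevant constant $c\,\omega_0e$, this is an element of $\mathcal L$ depending continuously on $u$. If $(x,h)\in A_0$ and $x'$ is the point of $\mathcal R(u)$ nearest to $x$, then

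$$f(x')+\sigma(h)e\preceq g_u(x,h).$$

Therefore $g_u$ has on $A_0$ the same minimal set as $P(u)$, and its solution set is $S(u)\times\{w(u)\}$.

Moreover, if $\eta\in Min(u)$ and $g_u(x,h)\preceq\eta+te$, then $\sigma(h)\le t$ and $x'\in\Pi_u^\eta(te)$. Thus the set $\Pi^\eta(te)$ of the new problem is within Hausdorff distance $t+\sqrt{2t}$ of $\Pi^\eta_u(te)\times\{w(u)\}$. By Proposition 3.1(a), (b) and Definition 2.1(iii), the two problems share each of the three properties. All the classes involved are preserved under continuous preimages, so the lower bounds follow. ■

A **criterion** for a property is a function $\Phi:\mathcal L\to R$ which vanishes exactly on the problems with that property. Continuous functions have Baire class $0$, and pointwise limits of sequences of functions of class $n$ have class $n+1$.

COROLLARY 7.2 *For the set $A_0$ of Theorem 7.1:*

*(i) well–posedness has a criterion of Baire class $2$, but none of class $1$,*

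*(ii) weak well–posedness has a criterion of Baire class $3$, but none of class $2$,*

*(iii) $\eta$–well–posedness has no Borel criterion. More generally, it is not equivalent to any condition "there is $v\in V$ with $(f,v)\in M$", where $V$ is a Polish space and $M\subset\mathcal L\times V$ is Borel.*

PROOF. By the Lebesgue–Hausdorff theorem (Kechris 1995, Section 24), the zero sets of real functions of Baire class $1$, $2$ and $3$ are exactly the $G_\delta$, $F_{\sigma\delta}$ and $G_{\delta\sigma\delta}$ sets. The conditions in (iii) define analytic sets. It remains to apply Theorem 7.1. ■

REMARK 7.3 *For a compact minimal set, the covering argument of Bednarczuk 1994 merges the conditions on all the multifunctions $\Pi^\eta$ into a single one. By (iii), no Borel substitute for this reduction exists in general. For instance, whichever countably many points $\eta_j(f)\in Min$ are selected as Borel functions of $f$, testing only the multifunctions $\Pi^{\eta_j(f)}$ defines a Borel set. Some problem on $A_0$ therefore passes all these tests without being $\eta$–well–posed.*

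## References

ARROW K.J., BARANKIN E.W., BLACKWELL D. (1953) Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, pp. 87–91.

BEDNARCZUK E. (1994) An approach to well–posedness in vector optimization: consequences to stability, *Control and Cybernetics* **23**, no.1/2.

DENG S. (2003) Coercivity properties and well–posedness in vector optimization, *RAIRO Operations Research* **37**, pp. 195–208.

DENTCHEVA D. AND HELBIG S. (1996) On variational principles, level sets, well–posedness, and $\epsilon$–solutions in vector optimization, *Journal of Optimization Theory and Applications* **89**, pp. 325–349.

DONTCHEV A.L. AND ZOLEZZI T. (1993) Well–Posed Optimization Problems, Lecture Notes in Mathematics 1543, Springer Verlag, Berlin.

FURI M. AND VIGNOLI A. (1970) About well–posed optimization problems for functionals in metric spaces, *Journal of Optimization Theory and Applications* **5**, pp. 225–229.

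HUREWICZ W. (1930) Zur Theorie der analytischen Mengen, *Fundamenta Mathematicae* **15**, pp. 4–17.

KECHRIS A.S. (1995) Classical Descriptive Set Theory, Springer Verlag, New York.

MIGLIERINA E. AND MOLHO E. (2003) Well–posedness and convexity in vector optimization, *Mathematical Methods of Operations Research* **58**, pp. 375–385.

MIGLIERINA E., MOLHO E., ROCCA M. (2005) Well–posedness and scalarization in vector optimization, *Journal of Optimization Theory and Applications* **126**, pp. 391–409.

ROCCA M. (2021) Genericity of well–posed vector optimization problems, arXiv:2106.00361.
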